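\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Known}{\textsc{Known}}
\newcommand{\Unknown}{\textsc{Unknown}}
\newcommand{\Shapes}{\textsc{Shapes}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Learning Network Flow Games on Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network flow game the players are the edges of a network, and a coalition is worth the maximum flow that it can carry. For which networks can we predict the exact values of unseen coalitions, in polynomial time, from noise-free random samples? We answer this question for every minor-closed class of underlying undirected graphs, allowing any efficiently computable hypothesis, and assuming that decision trees are not PAC learnable in polynomial time. A class is learnable if and only if it omits a member of each of four explicit families of series-parallel graphs. We prove such a classification in three settings: the graph is known, the graph is unknown, or the graph is known and arbitrary while the sampled coalitions form subgraphs from the class. The algorithms are unconditional; the assumption is needed only for hardness.
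\end{abstract}

\section{Introduction}
A cooperative game on a set $N$ of $n$ players assigns a value $v(S)$ to each coalition $S\subseteq N$. In a \emph{network flow game}, each player controls one edge of a network, and $v(S)$ is the largest flow that the edges in $S$ can send from a source to a sink. For example, suppose that the links of a transport network belong to different carriers. Each day some of them take part, and a coordinator records who participated and how much was delivered. She does not know the capacities, and she may not even have a map. Can she predict what tomorrow's participants will deliver?

Balcan, Procaccia and Zick~\cite{BPZ} posed this question in the \emph{probably approximately correct (PAC)} model, and gave two answers. Flow games are efficiently learnable when every sampled coalition is a path. They are not efficiently learnable in general unless $\mathit{NP}=\mathit{RP}$, and a constant number of bundles of parallel edges, placed in series, already causes the difficulty.

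These results leave open what happens between single paths and general networks. Moreover, the negative result concerns \emph{proper} learning, in which the hypothesis must be a game of the same kind as the target. The coordinator only needs accurate predictions, and prediction can be much easier than proper learning~\cite{PV}. We would like to know which features of a network make prediction itself difficult.

\subsection{Our Contribution}
We study classes $\cG$ of undirected graphs with a source and a sink that are closed under \emph{minors}, that is, under deleting and contracting edges. Both operations have a meaning in the game: a deleted player never shows up, and a contracted player always shows up with unlimited capacity in both directions. Capacities and edge directions are arbitrary, observed values are exact, and hypotheses need not be proper.

Our main result (Theorem~\ref{thm:main}) determines which such classes are efficiently learnable, assuming that decision trees are not. There are four obstructions:
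\begin{itemize}
\item \emph{chains}: many large bundles of parallel edges, in series;
\item \emph{fans}: a long path to the sink, fed by the source all along its length;
\item \emph{brushes}: many parallel branches, each an edge followed by a large bundle;
\item \emph{thetas}: many long paths in parallel.
\end{itemize}
If $\cG$ omits a member of each family, then flow games on $\cG$ are learnable in polynomial time under every distribution, even when the learner does not see the graph. Otherwise, they are at least as hard to learn as decision trees.

The same four families govern a second problem, in which the graph is known and arbitrary, and it is the sampled coalitions that must form graphs in $\cG$. The path distributions of~\cite{BPZ} are the simplest case of this problem. Finally, when the graph belongs to $\cG$ and is known, exactly one obstruction changes: the edges of the thetas must be doubled.

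All the obstructions are series-parallel, so planarity and small treewidth do not suffice for learning. On the other hand, the learnable networks include those with a bounded number of vertices and any number of edges, and thus the fixed-length chains that are hard to learn properly. They also include transportation networks with a bounded number of depots and any number of customers, which have exponentially many minimal cuts.

Section~\ref{sec:hard} proves hardness. Section~\ref{sec:structure} contains the main step, a structure theorem. A graph without the obstructions has a bounded set of \emph{hubs} that cuts it into arbitrarily many small pieces and a few large ones, and a minimal cut uses few edges of the large pieces. Section~\ref{sec:learning} turns this structure into an algorithm.

\subsection{Related Work}
Flow games are due to Kalai and Zemel~\cite{KZ}. The closest work to ours is~\cite{BPZ}; we know of no later polynomial-time, distribution-free result for predicting their exact values beyond path distributions. Balkanski, Syed and Vassilvitskii~\cite{BSV} learn the core and the Shapley value from samples. Igarashi, Sliwinski and Zick~\cite{ISZ} give a graph-theoretic characterization for a different task, PAC stabilizing hedonic games, where the answer is forests. Xiao, Zhang and Fang~\cite{XZF} characterize convex flow games. Work on learned warm starts~\cite{PZ,DMVW} predicts flows in order to speed up algorithms that are given the capacities.

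Balcan et al.~\cite{BCIW} learn a maximum of $k$ additive valuations within a factor $O(k^\eta)$ in time $n^{O(1/\eta)}$. Related Boolean classes have recently been learned in subexponential time: functions of a few halfspaces~\cite{APS}, and polyhedra with a margin~\cite{PaV}. We need exact values in polynomial time, for functions that may have exponentially many linear pieces.

Several of our tools are borrowed. Chains, fans and thetas are two-terminal relatives of the multicycles, fans and comulticycles that Dittmann and Oporowski~\cite{DO} found unavoidable in graphs of large type; we do not use their theorem. Lemma~\ref{lem:star} is a version of the standard star--comb argument~\cite{Diestel}. Our algorithm combines Rivest's greedy method for decision lists~\cite{Rivest} with the idea of multiplying the equations of several pieces to get a single linear constraint on monomials, as in generalized principal component analysis~\cite{VMS}. Marx et al.~\cite{MPWHL} also recover a function from polynomials that are small on its graph.

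\section{Preliminaries}
\subsection{Network Flow Games}
A \emph{graph} $G=(V,E)$ is a finite undirected multigraph with two distinct \emph{terminals} $s$ and $t$. Every edge gives rise to two opposite \emph{arcs}. A flow game on $G$ assigns a non-negative rational capacity to each arc. The players are the edges, and $v(S)$ is the maximum $s$--$t$ flow on the arcs of edges in $S$. Directed networks are the case where one arc of every edge has capacity $0$, and undirected networks are the case where opposite arcs have equal capacities.

Paths are simple, and may consist of one vertex. To \emph{trim} a graph is to delete the edges that lie on no $s$--$t$ path, and then the isolated non-terminals. This does not affect flows. The \emph{shape} $G_S$ of a coalition $S$ is obtained by trimming $(V,S)$. A graph is \emph{trimmed} if it has an edge and trimming leaves it unchanged.

If we add a new edge $st$ to a trimmed graph, then every old edge lies on a cycle with it. The result is therefore $2$-connected, or has only two vertices. By the $st$-numbering theorem~\cite{LEC}, the vertices of a trimmed graph can be ordered so that $s$ is first, $t$ is last, and every other vertex has both an earlier and a later neighbor. Given such an order, a path that follows it is \emph{increasing}, and the earlier and later ends of an edge are its \emph{tail} and \emph{head}. Every vertex lies on an increasing $s$--$t$ path.

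A vertex set is \emph{connected} if it induces a connected subgraph. A \emph{bond} is a set $U$ with $s\in U$ and $t\notin U$ such that $U$ and $V\setminus U$ are both connected. Its edges are those with exactly one end in $U$. In a connected graph, some minimum cut is a bond. Indeed, first shrink the source side to the component of $s$, and then shrink the sink side to the component of $t$; neither step adds an arc to the cut.

\subsection{Minors}
A \emph{minor} of $G$ is obtained by deleting edges, deleting non-terminal vertices, and contracting edges without merging $s$ and $t$. Loops are discarded. We identify isomorphic graphs, and allow $s$ and $t$ to be exchanged. For $r\ge2$ we define five graphs of \emph{order} $r$.
\begin{itemize}
\item The \emph{chain} is an $s$--$t$ path of $r$ edges, each replaced by $r$ parallel edges.
\item The \emph{fan} is a path $p_1\cdots p_rt$ (the rim), together with the edges $sp_1,\dots,sp_r$ (the spokes).
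\item The \emph{brush} has non-terminals $u_1,\dots,u_r$, each joined to $s$ by one edge and to $t$ by $r$ parallel edges.
\item The \emph{theta} consists of $r$ internally disjoint $s$--$t$ paths of $r$ edges each.
\item The \emph{double theta} is the theta with each edge replaced by two parallel edges.
\end{itemize}
Each is a minor of the next graph in its family. Thus, a minor-closed class either contains a whole family or omits all its members from some order on.

\subsection{PAC Learning}
A learner receives $\eps,\delta\in(0,1)$ and samples $(S,v(S))$, with the coalitions drawn independently from an unknown distribution $\cD$. With probability at least $1-\delta$ it must output a hypothesis $g$ such that
$$\Pr_{S\sim\cD}[g(S)\ne v(S)]\le\eps.$$
The learner is \emph{efficient} if both it and $g$ run in time polynomial in $n$, $1/\eps$, $1/\delta$ and the largest bit length $L$ of a value of $v$. There is no other restriction on $g$.

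A class of graphs $\cG$ gives rise to three problems. The capacities are unknown in all of them.
\begin{itemize}
\item $\Known(\cG)$: the graph belongs to $\cG$ and is given to the learner, and $\cD$ is arbitrary.
\item $\Unknown(\cG)$: the graph belongs to $\cG$, the learner is given only the set of players, and $\cD$ is arbitrary.
\item $\Shapes(\cG)$: the graph is arbitrary and is given to the learner, and $G_S\in\cG$ for every $S$ in the support of $\cD$.
\end{itemize}

The \emph{decision tree assumption} states that no algorithm learns Boolean decision trees with $\nu$ variables and at most $\sigma$ leaves, under every distribution, in time polynomial in $\nu,\sigma,1/\eps,1/\delta$, even with improper hypotheses. Vardi~\cite{Vardi} derives hardness of learning decision trees from subexponential hardness of Learning With Errors.

\section{PAC Learnability of Network Flow Games}
\begin{theorem}\label{thm:main}
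Let $\cG$ be a minor-closed class of graphs. The \emph{obstructions} for $\Unknown(\cG)$ and $\Shapes(\cG)$ are the chains, fans, brushes and thetas. The obstructions for $\Known(\cG)$ are the chains, fans, brushes and double thetas. For each of the three problems the following holds.
\begin{enumerate}[(i)]
\item If, for some $r\ge 2$, the class $\cG$ omits the four obstructions of order $r$, then the problem has an efficient learner. It uses $n^{2^{O(r^5)}}\eps^{-1}\log(2/\delta)$ samples, and time polynomial in this number and $L$.
\item Otherwise, an efficient learner for the problem would refute the decision tree assumption.
\end{enumerate}
\end{theorem}

No family can be dropped from either list. In a minor of a chain, each vertex has at most two distinct neighbors. In a minor of a fan, deleting a suitable terminal leaves disjoint paths. In a minor of a brush, no two non-terminals are adjacent. In a minor of a theta or double theta, at most four edges leave any connected set of non-terminals. Each of these properties fails for the other three obstructions of order $4$.

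For minors of thetas the last bound improves to two edges, which also excludes the double thetas. Under the decision tree assumption, this class is therefore learnable when the graph is known, and is not learnable when the graph is unknown.

\section{Hard Networks}\label{sec:hard}
We begin with the negative part of the classification.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
In this case $\cG$ contains an entire family of obstructions, together with all their minors.

Let $f$ be computed by a decision tree on $z\in\{0,1\}^\nu$ with at most $\sigma$ leaves. Let $T_1,\dots,T_\sigma$ be the conjunctions describing its $1$-leaves, padded with copies of $z_1\wedge\bar z_1$. Let $C_1,\dots,C_\sigma$ be the clauses negating its $0$-leaves, padded with copies of $z_1\vee\bar z_1$. Write $\lambda_j$ for the number of literals of $C_j$ that are true at $z$. Since $z$ reaches exactly one leaf,
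\begin{equation}\label{eq:tree}
f(z)=\sum_{j=1}^\sigma T_j(z)=\min\{1,\lambda_1,\dots,\lambda_\sigma\}
=\sum_{j=1}^\sigma\min\{1,\lambda_j\}-(\sigma-1).
\end{equation}

In each construction below, there are polynomially many players, and each is labeled with a literal or with the constant \emph{true}. Let $S(z)$ be the set of players whose labels hold at $z$. We arrange that
$$v(S(z))=K+f(z),$$
where the labels and $K$ depend only on $\nu$ and $\sigma$. The graph also depends only on $\nu$ and $\sigma$, except in the last construction. Capacities are polynomially bounded integers. They may be put on both arcs of an edge or only on the arc pointing toward the sink; the calculation is the same.

Given such a construction, we turn every sample $(z,f(z))$ into the sample $(S(z),K+f(z))$, and learn a hypothesis $g$ for the game. Predicting $1$ exactly when $g(S(z))=K+1$ then learns $f$.

\emph{Chains.} Let bundle $j$ have one edge for each of the $2\nu$ literals, with capacity $1$ if the literal is in $C_j$ and $0$ otherwise. Its capacity in $S(z)$ is $\lambda_j$. Put the $\sigma$ bundles in series with a \emph{true} edge of capacity $1$. By~\eqref{eq:tree}, the value is $f(z)$.

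\emph{Brushes.} Take $\sigma$ parallel branches, where branch $j$ is a \emph{true} edge of capacity $1$ followed by bundle $j$. By~\eqref{eq:tree}, the value is $\sigma-1+f(z)$.

\emph{Fans.} Take the fan of order $2\nu\sigma$, and label its rim edges \emph{true}. Divide the spokes into $\sigma$ consecutive blocks, each with one spoke per literal. Let $C_{\sigma+1}$ be empty, so that $\lambda_{\sigma+1}=0$. In block $j$, give the spoke labeled $\ell$ capacity
$$\mathbf 1[\ell\in C_j]+\mathbf 1[\ell\notin C_{j+1}].$$
Exactly $\nu$ literals are true, so the capacity of this block in $S(z)$ is $\lambda_j+\nu-\lambda_{j+1}$. For $1\le j<\sigma$, give the rim edge after block $j$ capacity $j\nu$. Give all other rim edges capacity $\sigma\nu+1$.

The sink side of a bond is a final segment of the rim. If that segment starts with block $j$, the capacity of the bond is
$$(j-1)\nu+\sum_{i=j}^\sigma(\lambda_i+\nu-\lambda_{i+1})=\sigma\nu+\lambda_j.$$
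Every other bond has capacity at least $\sigma\nu+1$, with equality when the sink side is $\{t\}$. Hence the value is $\sigma\nu+f(z)$.

Each of these three graphs is a minor of a member of its family, and so are the shapes of its coalitions. The three constructions therefore apply to all three problems.

\emph{Double thetas for $\Known$, and thetas for $\Shapes$.} Take $\sigma$ parallel paths of length $\nu$, and replace the $i$th edge of each by two edges labeled $z_i$ and $\bar z_i$. On path $j$, an edge has capacity $0$ if the negation of its label occurs in $T_j$, and capacity $1$ otherwise. Path $j$ carries $T_j(z)$ units, so the value is $f(z)$. The graph is a minor of a double theta. Since $S(z)$ contains exactly one edge of every pair, its shape is a minor of a theta.

\emph{Thetas for $\Unknown$.} The players are the pairs $(j,\ell)$, where $j\le\sigma$ and the label $\ell$ is a literal or \emph{true}. Path $j$ consists of $(j,\textit{true})$ and the players $(j,\ell)$ with $\ell\in T_j$, all of capacity $1$. Any remaining players form one more $s$--$t$ path, of capacity $0$. This graph is a minor of a theta, and the value is $f(z)$. The graph depends on the tree, but the learner is not given it.
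\end{proof}

These reductions act on one sample at a time. A parity of $\lfloor\log_2\nu\rfloor$ variables is a decision tree with at most $\nu$ leaves, so the lower bound of Blum et al.~\cite{BFJKMR} carries over as well. In case~(ii), and with no assumption, a statistical query learner needs $n^{\Omega(\log n)}$ queries or tolerance $n^{-\Omega(\log n)}$.

\section{Networks without Obstructions}\label{sec:structure}
Let $G$ be trimmed, and let $X$ be a vertex set containing $s$ and $t$. A \emph{bridge} of $X$ is either a single edge with both ends in $X$, or a component of $G-X$ together with its edges to $X$. The bridges partition the edges of $G$. Given a number $w$, call a bridge \emph{small} if it has at most $w$ edges, and \emph{large} otherwise. We say that $X$ is an \emph{$(h,w)$-hub set} if $|X|\le h$, and every bond has at most $w$ edges in the union of the large bridges.

For example, $\{s,t\}$ is a $(2,1)$-hub set of a path. In a transportation network, single edges join the source to depots, depots to customers, and customers to the sink. If there are $h-2$ depots, then the depots and terminals form an $(h,h)$-hub set.

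Our goal is to show that a graph without the obstructions has a hub set with bounded parameters. \textbf{Throughout this section, $G$ is a trimmed graph that has no chain, fan or brush of order $r$ as a minor}, and we fix an $st$-numbering of $G$. Set
$$\varphi=4r+2,\qquad R=r^5,\qquad M=3\varphi(r+4)R,\qquad h=2R.$$
Two distinct vertices form a \emph{heavy pair} if they are joined by $M$ internally disjoint paths, where parallel edges count as different paths. Let $X(G)$ consist of $s$, $t$ and all vertices that belong to heavy pairs. By Menger's theorem, $X(G)$ can be computed in polynomial time.

The first lemma says that a large fan cannot occur anywhere in $G$, however it is placed relative to the terminals.

\begin{lemma}\label{lem:fan}
If $P$ is a path and $Z$ is a connected set disjoint from $P$, then fewer than $\varphi$ vertices of $P$ have a neighbor in $Z$.
\end{lemma}
\begin{proof}
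Suppose that there are at least $\varphi$ such vertices, and call them \emph{feet}. Shorten $P$ so that both of its ends are feet. As $G+st$ is $2$-connected, Menger's theorem gives disjoint paths $Q_s$ and $Q_t$ in $G$, from $s$ and from $t$ to $P$, each meeting $P$ only in its last vertex. Write $Q_s^\circ$ and $Q_t^\circ$ for these paths without their last vertices.

After possibly exchanging $s$ and $t$, we find a subpath $P'$ of $P$ that contains the end of $Q_t$, and a connected set $Z'\ni s$ disjoint from $P'\cup Q_t$, such that at least $\varphi/2$ vertices of $P'$ have a neighbor in $Z'$. There are three cases.
\begin{itemize}
\item Both paths meet $Z$. Grow $Q_s^\circ$ and $Q_t^\circ$, one vertex at a time, until they partition the connected set $Z\cup Q_s^\circ\cup Q_t^\circ$ into two connected parts. One part, say the one containing $s$, is adjacent to at least half of the feet. Let $Z'$ be this part, and let $P'=P$.
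\item Exactly one path, say $Q_s$, meets $Z$. Let $Z'=Z\cup Q_s^\circ$ and $P'=P$.
\item Neither path meets $Z$. Delete an edge of $P$ between the ends of $Q_s$ and $Q_t$, leaving subpaths $P_s$ and $P_t$ that contain these respective ends. Each subpath contains an end of $P$, which is a foot. Say that $P_t$ has at least half of the feet. Let $Z'=Z\cup P_s\cup Q_s$ and $P'=P_t$.
\end{itemize}
Since $\varphi/2=2r+1$, at least $r$ vertices of $P'$ with a neighbor in $Z'$ lie strictly on one side of the end of $Q_t$. Contracting $Z'$ into $s$ and $Q_t$ into $t$ now exhibits the fan of order $r$ as a minor, a contradiction.
\end{proof}

\begin{lemma}\label{lem:star}
Let $Z$ and $Z'$ be disjoint connected sets. Suppose that at least $M^{\varphi^2}$ edges join them, or that $|Z'|=1$ and at least $M^\varphi$ edges join them. Then a vertex of $Z$ forms a heavy pair with a vertex of $Z'$.
\end{lemma}
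\begin{proof}
Let $m\ge3$, and let $E_0$ be a set of at least $m^\varphi$ edges between $Z$ and $Z'$. We claim that there are $m$ paths that start at a common vertex $z\in Z$, share no other vertex of $Z$, and stay in $Z$ until their last edges, which are distinct members of $E_0$.

Take a spanning tree of $Z$, and attach each edge of $E_0$ to it as a pendant edge with its own new leaf. Prune the tree until the new leaves are its only leaves, and call the result $T$. A vertex of degree at least $m$ in $T$ proves the claim, so suppose that there is none. Root $T$ at a leaf. If every path from the root had fewer than $\varphi$ vertices of degree at least $3$, then $T$ would have at most $1+m^{\varphi-1}<m^\varphi$ leaves. Hence some leaf-to-leaf path contains $\varphi$ such vertices.

Removing the two ends of this path gives a path $P$ in $Z$. Every component of $T-P$ contains a new leaf. Therefore $Z'$, together with the vertices of $Z$ in $T-P$, is connected in $G$. This set is disjoint from $P$ and adjacent to $\varphi$ of its vertices, contrary to Lemma~\ref{lem:fan}. The claim follows.

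If $|Z'|=1$, apply the claim with $m=M$. In general, first apply it with $m=M^\varphi$. Then apply it from the side of $Z'$, with $m=M$, to the last edges of the paths just found. Joining the two families gives $M$ internally disjoint paths between two vertices.
\end{proof}

\begin{lemma}\label{lem:heavy}
There are fewer than $R$ heavy pairs. In particular, $|X(G)|\le h$.
\end{lemma}
\begin{proof}
Suppose that $F$ is a set of exactly $R$ heavy pairs, and add a new \emph{virtual} edge to $G$ for each of them. Write $F^{(r)}$ for the virtual edges taken with multiplicity $r$. We first find a subgraph $H$ of $G$, which is a union of at most $R+1$ paths, such that $H+F^{(r)}$ has a chain, fan or brush of order $r$ as a minor. We then replace $F^{(r)}$ by paths of $G$.

\emph{Step 1: finding $H$.} For virtual edges, write $e<e'$ if some increasing path in $G+F$ traverses $e$ and later $e'$. This is a partial order on $r^5$ elements, so it has $r$ pairwise comparable elements or $r^4$ pairwise incomparable ones.

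In the first case, an increasing $s$--$t$ path contains at least $r$ virtual edges. Let $H$ be this path with its virtual edges removed. Then $H+F^{(r)}$ has the chain of order $r$ as a minor.

In the second case, the $r^4$ edges join different pairs of vertices. Thus they have at least $r^2$ distinct tails or at least $r^2$ distinct heads. By symmetry, assume that $u_iu_i'$, for $i=1,\dots,r^2$, are incomparable virtual edges with distinct tails $u_i$. For every vertex other than $s$, choose an edge of $G$ to an earlier neighbor. These edges form a spanning tree rooted at $s$. Let $P_i$ be the tree path from $s$ to $u_i$, and let $P_i'$ be an increasing path in $G$ from $u_i'$ to $t$.

No $P_i$ meets any $P_j'$. Otherwise there would be an increasing path from $u_j'$ to $u_i$, which contradicts the vertex order if $i=j$, and incomparability if $i\ne j$.

Among the $r^2$ tails, either $r+1$ lie on one path from the root, or there are $r$ of which none is an ancestor of another. In either case, select $r$ of these tails that differ from $s$. Let $H$ be the union of their paths $P_i$ and $P_i'$. In $H+F^{(r)}$, contract the selected paths $P_i'$ into $t$. If the selected tails lie on one path from the root, we obtain a fan minor of order $r$, with the terminals exchanged. Otherwise they are leaves of the union of the selected paths $P_i$. Contracting the rest of this union into $s$ gives a brush minor of order $r$.

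\emph{Step 2: replacing the virtual edges.} For each pair $\{u,u'\}\in F$, fix $M$ internally disjoint $u$--$u'$ paths in $G$, called its \emph{strands}. A path $P$ \emph{touches} a strand if it contains an edge or an inner vertex of the strand.

Any path $P$ in $G$ touches fewer than $3\varphi$ strands of $\{u,u'\}$. To see this, note that $P$ contains at most one strand that is a single edge, and that $P-\{u,u'\}$ consists of at most three subpaths. Suppose that one of these subpaths met $\varphi$ strands. Follow each of those strands from $u$, stopping just before it first reaches the subpath. The vertices visited form a connected set that contradicts Lemma~\ref{lem:fan}.

Add the ends of all virtual edges to $H$ as one-vertex paths, so that $H$ is a union of at most $3R+1$ paths. Now choose $r$ strands for each pair in $F$, one at a time. Each should be untouched by the paths of $H$ and by the strands chosen earlier. This is possible because at every step fewer than
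$$3\varphi(3R+1+rR)\le M$$
strands of the current pair are excluded. The chosen strands and $H$ form a subdivision of $H+F^{(r)}$ inside $G$. Hence $G$ has a chain, fan or brush of order $r$ as a minor, a contradiction.
\end{proof}

From now on, bridges are taken with respect to $X=X(G)$. Set
$$a=hM^\varphi,\qquad b=a+a^2M^{\varphi^2},\qquad q=bh,\qquad w=q(2rq+1).$$
Note that $w=2^{O(r^2\log r)}$. A \emph{link} is an increasing path between two distinct vertices of $X$ that has no inner vertex in $X$. Each link lies in a single bridge.

\begin{lemma}\label{lem:thin}
Every bridge contains at most $b$ edges of any bond, and is a union of at most $q$ links.
\end{lemma}
\begin{proof}
This is clear for a single edge, so let $H$ be the bridge of a component $K$ of $G-X$. No vertex of $K$ belongs to a heavy pair. By Lemmas~\ref{lem:star} and~\ref{lem:heavy}, at most $a$ edges join $K$ to $X$.

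Let $U$ be a bond. Both $U$ and its complement are connected and contain a terminal. Therefore every component of $K\cap U$, and every component of $K\setminus U$, has an edge to $X$. There are thus at most $a$ such components in total. By Lemma~\ref{lem:star}, fewer than $M^{\varphi^2}$ edges join any two of them. It follows that $U$ has at most $a+a^2M^{\varphi^2}=b$ edges in $H$.

Next, order the edges of $H$ by writing $e<e'$ if an increasing path in $G$ traverses $e$ and later $e'$. Given a non-empty set $I$ of pairwise incomparable edges, let $U$ be the set of vertices that have an increasing path to a tail of $I$. No head of $I$ lies in $U$, and neither does $t$. An increasing path from $s$ to a vertex of $U$ stays in $U$, and an increasing path from a vertex outside $U$ to $t$ stays outside $U$. So $U$ is a bond whose edges include $I$, which gives $|I|\le b$.

By Dilworth's theorem~\cite{Dilworth}, a finite partial order with no $b+1$ pairwise incomparable elements is a union of $b$ totally ordered sets. Hence $b$ increasing $s$--$t$ paths cover the edges of $H$. The set $X$ cuts each of these paths into fewer than $h$ links, and we keep the links that lie in $H$.
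\end{proof}

It remains to bound the number of large bridges. This is the only step that uses the fourth obstruction.

\begin{theorem}\label{thm:structure}
Let $G$ be a trimmed graph with no chain, fan or brush of order $r$ as a minor. Suppose in addition that either
\begin{enumerate}[(a)]
\item $G$ has no theta of order $r$ as a minor, or
\item $G$ has no double theta of order $r$ as a minor, and no non-terminal of degree $2$.
\end{enumerate}
Then $X(G)$ is an $(h,w)$-hub set, where $h=2r^5$ and $w=2^{O(r^2\log r)}$.
\end{theorem}
\begin{proof}
Let $H$ be a large bridge, and write it as a union of at most $q$ links. One of them, $P$, has more than $2rq+1$ edges, and hence more than $2rq$ inner vertices. Let $x$ and $y$ be its first and last vertices. In case~(a), we associate with $H$ the path $P$, which contracts to an $x$--$y$ path of $r$ edges.

In case~(b), every inner vertex of $P$ has an incident edge outside $P$. This edge belongs to $H$, and so to another of the links. Thus a single link $P'$ supplies such an edge at $2r+1$ or more vertices of $P$. Both links are increasing, so they visit their common vertices $z_1,\dots,z_m$ in the same order. Between consecutive common vertices, they either share a single edge or form a cycle. If $1<i<m$ and $P'$ has an edge outside $P$ at $z_i$, then $z_i$ is one of the two ends of such a cycle. There are at least $2r-1$ such vertices $z_i$, and hence at least $r$ cycles. We associate with $H$ the union of $P$ and the part of $P'$ between $z_1$ and $z_m$. This subgraph contracts to an $x$--$y$ path of $r$ double edges.

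In both cases, the vertices of the associated subgraph other than $x$ and $y$ lie outside $X$, and strictly between $x$ and $y$ in the vertex order.

Suppose that there are at least $rh^2$ large bridges. Then $r$ of them have the same pair $(x,y)$, and their associated subgraphs meet only in $x$ and $y$. Take an increasing path from $s$ to $x$, and one from $y$ to $t$. These two paths are disjoint, and contain no vertex strictly between $x$ and $y$. Contracting them gives a theta minor of order $r$ in case~(a), and a double theta minor of order $r$ in case~(b). This is a contradiction.

There are thus fewer than $rh^2$ large bridges. By Lemma~\ref{lem:thin}, a bond has at most $rh^2b\le w$ edges in their union. Lemma~\ref{lem:heavy} gives $|X|\le h$.
\end{proof}

\section{Learning Networks with Few Hubs}\label{sec:learning}
\subsection{From Hubs to Formulas}
A \emph{$d$-list} on $\{0,1\}^n$ is a sequence of pairs, each consisting of a conjunction of at most $d$ literals and a rational number, in which the last conjunction is empty. Its value at a point is the number attached to the first conjunction that the point satisfies. A minimum of finitely many rational-valued functions, each depending on at most $d$ variables, is a $d$-list. To see this, write down one pair for each function and each assignment to its variables, and sort the pairs by increasing value.

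For $k,d\ge1$, a \emph{$(k,d)$-form} is a function
$$f(x)=\min_{1\le i\le k}\bigl(p_i(x)+\theta_i(x)\bigr),$$
where each $p_i$ is a rational polynomial of degree at most $d$, and each $\theta_i$ is a $d$-list.

Now let $X$ be an $(h,w)$-hub set of a trimmed graph $G$, and let $Q$ be the union of its large bridges. A \emph{side} is a set $A\subseteq X$ with $s\in A$ and $t\notin A$. An \emph{$A$-cut} of a subgraph $H$ is a set of arcs of $H$ that meets every directed path in $H$ from $A$ to $X\setminus A$. This notion does not depend on the capacities. For a set of arcs $J$, let $c_S(J)$ be the total capacity of those arcs in $J$ whose edges belong to $S$.

\begin{lemma}\label{lem:formula}
For every flow game on $G$ and every coalition $S$,
\begin{equation}\label{eq:formula}
v(S)=\min_{A\text{ a side}}\Biggl[\;\sum_{H\text{ small}}\ \min_{\substack{J\text{ an }A\text{-cut}\\ \text{of }H}}c_S(J)
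\;+\min_{\substack{J\text{ an }A\text{-cut of }Q\\ |J|\le w}}c_S(J)\Biggr].
\end{equation}
Here a minimum over an empty family is read as a fixed rational $\Lambda$ that is at least the total capacity. In particular, $v$ is a $(2^h,w)$-form in the indicator vector of $S$.
\end{lemma}
\begin{proof}
Fix a side $A$. Every directed $s$--$t$ path has a subpath from $A$ to $X\setminus A$ with no inner vertex in $X$, and this subpath lies in one bridge. So if we choose an $A$-cut of $Q$ and of each small bridge, their union meets every directed $s$--$t$ path. Hence every bracket in~\eqref{eq:formula} is at least $v(S)$.

Conversely, set the capacities outside $S$ to zero, and take a minimum cut that is a bond $U$ of $G$. Let $A=U\cap X$. The arcs leaving $U$ form an $A$-cut in each small bridge and in $Q$, and at most $w$ of them lie in $Q$. The bracket for this side is therefore at most $v(S)$.

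There are at most $2^h$ sides. The term of a small bridge depends on at most $w$ variables, so it is a polynomial of degree at most $w$. The last term is a $w$-list.
\end{proof}

\subsection{The Algorithm}
We now learn $(k,d)$-forms. Let $\tau=(2n+1)^{kd}$, which bounds the number of conjunctions of at most $kd$ literals. For $x\in\{0,1\}^n$ and $y\in\Q$, define
$$\psi(x,y)=\Bigl(y^j\prod_{i\in I}x_i\Bigr)_{0\le j\le k,\ |I|\le kd}.$$
This vector has at most $(k+1)\tau\le\tau^2$ coordinates. Given a set $B$ of labeled points, let $g_B(x)$ be the least rational $y$ such that $\psi(x,y)$ lies in the span of $\psi(B)$. If there is no least such $y$, let $g_B(x)=0$.

For fixed $x$, membership in this span is a system of polynomial equations of degree at most $k$ in the single unknown $y$. Gaussian elimination produces the system, and rational roots of a rational polynomial can be found in polynomial time~\cite{LLL}. So $g_B$ can be evaluated in time polynomial in $\tau$ and the bit length of $B$.

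A \emph{basis} of a sample $\Sigma$ is a subset $B\subseteq\Sigma$ whose images under $\psi$ form a basis of the span of $\psi(\Sigma)$.

\begin{lemma}\label{lem:span}
Let $q_1,\dots,q_k$ be rational polynomials of degree at most $d$, and suppose that $y=\min_iq_i(x)$ for all $(x,y)\in\Sigma$. If $B$ is a basis of $\Sigma$, then $g_B(x)=y$ for all $(x,y)\in\Sigma$.
\end{lemma}
\begin{proof}
Since $x_i^2=x_i$, the product $\prod_{i=1}^k(q_i(x)-y)$ is a linear function of $\psi(x,y)$. It vanishes on $\psi(\Sigma)$, and hence on its span. Fix $(x,y)\in\Sigma$. If $\psi(x,y')$ lies in the span, then $y'=q_i(x)$ for some $i$, and so $y'\ge y$. The vector $\psi(x,y)$ itself lies in the span, so $y$ is the least such value.
\end{proof}

\begin{theorem}\label{thm:forms}
The $(k,d)$-forms on $n$ variables are PAC learnable under every distribution, using $O\bigl((n\tau^3+\log(1/\delta))/\eps\bigr)$ samples and time polynomial in this number and $L$.
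\end{theorem}
\begin{proof}
Let $\Sigma$ be the sample. The algorithm builds a list of rules by repeating the following steps until $\Sigma$ is empty.
\begin{enumerate}
\item For each conjunction $T$ of at most $kd$ literals, let $\Sigma_T$ be the set of points of $\Sigma$ that satisfy $T$, and compute a basis $B_T$ of $\Sigma_T$.
\item Choose $T$ such that $\Sigma_T\ne\emptyset$ and $g_{B_T}$ is correct on all of $\Sigma_T$.
\item Append the rule $(T,B_T)$ to the list, and remove $\Sigma_T$ from $\Sigma$.
\end{enumerate}
At a point $x$, the hypothesis finds the first rule $(T,B)$ such that $x$ satisfies $T$, and returns $g_B(x)$. If there is no such rule, it returns $0$.

We show that the choice in step~2 is always possible. Write the target as $f=\min_i(p_i+\theta_i)$, and let $\Sigma_0$ be the current non-empty sample. For $i=1,\dots,k$, let $T_i$ be the first conjunction of $\theta_i$ that is satisfied by some point of $\Sigma_{i-1}$. Let $\Sigma_i$ consist of the points of $\Sigma_{i-1}$ that satisfy $T_i$. Then $\Sigma_i$ is non-empty, and $\theta_i$ is constant on it.

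The conjunction $T=T_1\wedge\dots\wedge T_k$ has at most $kd$ literals, and $\Sigma_T=\Sigma_k$. All the lists $\theta_i$ are constant on this set, so there $f$ is a minimum of $k$ polynomials of degree at most $d$. By Lemma~\ref{lem:span}, $T$ is a valid choice.

No conjunction is chosen twice, so the algorithm stops after at most $\tau$ rounds. Its hypothesis is consistent with the entire sample.

It remains to bound the error. For a fixed target $f$, the labels in a basis are determined by its points. A hypothesis is thus specified by at most $\tau$ conjunctions, each with at most $\tau^2$ points of the cube. So the output belongs to a set of $2^{O(n\tau^3)}$ functions that is fixed before the sample is drawn. A function with error above $\eps$ is consistent with $m$ samples with probability at most $e^{-\eps m}$. A union bound, as in Occam's razor~\cite{BEHW}, completes the proof.
\end{proof}

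\subsection{Completing the Classification}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $\cG$ is minor-closed, no member of $\cG$ has an obstruction of order $r$ as a minor. Let $h$ and $w$ be as in Theorem~\ref{thm:structure}, and let $k=2^h$. If the graph has no $s$--$t$ path then $v=0$, which is a $(k,w)$-form.

\emph{$\Unknown(\cG)$.} The trimmed graph satisfies case~(a) of Theorem~\ref{thm:structure}. By Lemma~\ref{lem:formula}, $v$ is a $(k,w)$-form. We apply Theorem~\ref{thm:forms}, which needs no information about the graph.

\emph{$\Known(\cG)$.} Trim the graph. As long as there is a non-terminal of degree $2$, replace it and its two edges by a single edge. In each direction the new edge has the smaller of the two capacities, and it is present when both old edges are. This preserves the value of every coalition. The learner can translate coalitions to the reduced graph without knowing the capacities. The reduced graph is a trimmed minor of the original one, and satisfies case~(b) of Theorem~\ref{thm:structure}. We again apply Lemma~\ref{lem:formula} and Theorem~\ref{thm:forms}.

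\emph{$\Shapes(\cG)$.} Here the hubs vary with the coalition, but the learner can compute them. Given $S$, it computes $G_S$, the set $X_S=X(G_S)$, the small bridges of $X_S$ in $G_S$, and the union $Q_S$ of the large ones. If $G_S$ has no edges, then $X_S=\{s,t\}$ and there are no bridges. The learner describes $S$ by the following Boolean features, where $X$ ranges over the sets of at most $h$ vertices that contain both terminals.
\begin{itemize}
\item For every set $H$ of at most $w$ edges, $\alpha_{X,H}=1$ if and only if $X_S=X$ and $H$ is the edge set of a small bridge.
\item For every side $A$ of $X$ and every set $J$ of at most $w$ arcs, $\beta_{X,A,J}=1$ if and only if $X_S=X$ and $J$ is an $A$-cut of $Q_S$.
\end{itemize}
We may ignore isolated non-terminals, so there are $n^{O(w)}$ features. Each can be computed in polynomial time.

We claim that, on the support of $\cD$, the value $v(S)$ is a $(k,1)$-form in these features. List the sides of each $X$ as $A_1(X),\dots,A_k(X)$, allowing repetitions. Let $p_i$ be the linear function in which the coefficient of $\alpha_{X,H}$ is the least capacity of an $A_i(X)$-cut of $H$. Let $\theta_i$ be the $1$-list that tests the features $\beta_{X,A_i(X),J}$, over all $X$ and $J$, in order of increasing capacity of $J$. It returns the capacity of $J$ at the first feature that equals $1$, and returns the total capacity $\Lambda$ of the network if there is none. Neither the coefficients nor the lists depend on $S$.

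If $G_S\in\cG$ has an edge, then Theorem~\ref{thm:structure}(a) applies to it. Formula~\eqref{eq:formula}, applied to $G_S$ with all its edges present, says precisely that $v(S)=\min_i(p_i+\theta_i)$. If $G_S$ has no edges, then both sides are $0$, because $J=\emptyset$ is an $A$-cut of $Q_S$. This proves the claim, and we apply Theorem~\ref{thm:forms} to the feature vectors.

In all three cases $\tau=n^{O(kw)}=n^{2^{O(r^5)}}$, which gives the stated bounds.
\end{proof}

The learner for $\Unknown(\cG)$ also handles flow games in which a player may own several edges, as in~\cite{KZ}, even if the ownership is unknown. Replacing the variable of each edge by that of its owner turns a $(k,w)$-form into another $(k,w)$-form. The running time is then polynomial in the number of players, $L$, $1/\eps$ and $\log(1/\delta)$, whatever the number of edges.

\section{Discussion}
Our classification concerns polynomial time, and the exponent $2^{O(r^5)}$ is far too large for practical use. We have made no attempt to optimize it, and its correct growth is open. The algorithm also relies on exact observations, and it would be useful to know whether the same obstructions govern learning from noisy values.

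We restrict only the underlying undirected graph, and allow every orientation. A finer question is to classify classes of directed networks, where the directions can make a large fan or brush harmless. Proper learning calls for a different classification too, since by~\cite{BPZ} it is hard on some networks for which we can predict efficiently.

Finally, other cooperative games are defined by optimization on graphs, such as matching games and spanning tree games. Theorem~\ref{thm:forms} makes no reference to flows, so an analogue of Lemma~\ref{lem:formula} for these games would give a learning algorithm. Do they also have finitely many families of obstructions?

\begin{thebibliography}{99}
\bibitem{APS} J.~Alman, S.~Patel and R.~A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
\bibitem{BCIW} M.-F. Balcan, F.~Constantin, S.~Iwata and L.~Wang. Learning valuation functions. In \emph{COLT}, 2012.
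\bibitem{BPZ} M.-F. Balcan, A.~D. Procaccia and Y.~Zick. Learning cooperative games. In \emph{IJCAI}, 2015. arXiv:1505.00039.
\bibitem{BSV} E.~Balkanski, U.~Syed and S.~Vassilvitskii. Statistical cost sharing. In \emph{NIPS}, 2017.
\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Occam's razor. \emph{Information Processing Letters}, 24, 1987.
\bibitem{DMVW} S.~Davies, B.~Moseley, S.~Vassilvitskii and Y.~Wang. Predictive flows for faster Ford--Fulkerson. arXiv:2303.00837, 2023.
\bibitem{Diestel} R.~Diestel. \emph{Graph Theory}. Springer, fifth edition, 2017.
\bibitem{Dilworth} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics}, 51, 1950.
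\bibitem{DO} J.~Dittmann and B.~Oporowski. Unavoidable minors of graphs of large type. \emph{Discrete Mathematics}, 248, 2002.
\bibitem{ISZ} A.~Igarashi, J.~Sliwinski and Y.~Zick. Forming probably stable communities with limited interactions. In \emph{AAAI}, 2019.
\bibitem{KZ} E.~Kalai and E.~Zemel. Totally balanced games and games of flow. \emph{Mathematics of Operations Research}, 7, 1982.
\bibitem{LEC} A.~Lempel, S.~Even and I.~Cederbaum. An algorithm for planarity testing of graphs. In \emph{Theory of Graphs (Rome, 1966)}. Gordon and Breach, 1967.
\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Mathematische Annalen}, 261, 1982.
\bibitem{MPWHL} S.~Marx, E.~Pauwels, T.~Weisser, D.~Henrion and J.~B. Lasserre. Semi-algebraic approximation using Christoffel--Darboux kernel. \emph{Constructive Approximation}, 54, 2021.
\bibitem{PaV} S.~Patel and S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
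\bibitem{PV} L.~Pitt and L.~G. Valiant. Computational limitations on learning from examples. \emph{Journal of the ACM}, 35, 1988.
\bibitem{PZ} A.~Polak and M.~Zub. Learning-augmented maximum flow. arXiv:2207.12911, 2022.
\bibitem{Rivest} R.~L. Rivest. Learning decision lists. \emph{Machine Learning}, 2, 1987.
\bibitem{Vardi} G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
\bibitem{VMS} R.~Vidal, Y.~Ma and S.~Sastry. Generalized principal component analysis (GPCA). \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 27, 2005.
\bibitem{XZF} H.~Xiao, L.~Zhang and Q.~Fang. A complete characterization of convexity in flow games. arXiv:2604.04729, 2026.
\end{thebibliography}

\end{document}
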